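# A computational barrier to parameter estimation for pair-copula constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the parameters of a high-dimensional pair-copula construction (PCC) can be estimated with polynomial amounts of both data and computation. For Gaussian vines they can. We show that this fails for D-vines as soon as Student's *t*, Frank, Clayton or Gumbel pair-copulae are allowed alongside Gaussian ones, provided that the learning with errors problem is hard. No polynomial-time estimator can then tell whether the top level correlation is 1/2 or −1/2, although maximum likelihood does so from $O(d^3)$ observations in dimension $d$. The model is correctly specified, and the margins, the structure and the families are known. Accurate start values for all other parameters do not help. We also show that smoothness and weak dependence of the pair-copulae do not suffice to remove the barrier.

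## 1. Introduction

The pair-copula construction of Joe [9], Bedford and Cooke [2] and Aas *et al.* [1] builds a $d$-variate distribution from $d(d-1)/2$ bivariate copulae. Maximising its likelihood is expensive, so the parameters are usually estimated one level at a time. Hobæk Haff [8] derived the asymptotic distribution of this stepwise estimator for fixed $d$, proved it semiparametrically efficient for the Gaussian copula, and found small losses of efficiency in other examples.

Gauss and Nagler [6] extended the theory to growing dimension, under conditions that limit how errors pass from one level to the next. Their numerical work suggests that the conditions hold when the higher pair-copulae approach independence quickly enough.

These results concern one particular estimator. They leave open whether a better algorithm could combine the speed of stepwise estimation with the accuracy of maximum likelihood (ML) throughout the model. The purpose of this paper is to show that, under a standard hardness assumption, none can. To our knowledge, this is the first lower bound against all polynomial-time estimators for a PCC with known structure.

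The assumption is the hardness of learning with errors (LWE), introduced by Regev [13]. It has been used for continuous statistical problems by Bruna *et al.* [4] and Gupte *et al.* [7]. Closest to our work are Song *et al.* [14] and Li *et al.* [10], who treat periodic neurons and neural networks. From them we take the idea of hiding a linear form inside a cosine and absorbing the LWE error in the observation noise. We also multiply by means of second differences, a familiar device for neural networks (Lin *et al.* [11]).

Those reductions do not carry over directly. A vine has no hidden units, and each pair of variables interacts only once. Every intermediate quantity is a conditional distribution function of the data, and can therefore betray the parameters below it. Our main tool is a way of copying an entire vine, to any precision, without revealing its small parameters.

Section 2 gives two elementary benchmarks. The main results are in Section 3, with proofs in the Appendix. Section 4 verifies our condition for four standard families, and Section 5 concludes.

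We use the following setting. The data are $n$ independent observations from a simplified D-vine on $X_1,\dots,X_d$. The margins are known, so we take them to be standard normal, with c.d.f. $\Phi$ and p.d.f. $\varphi$. For $i\le j$, define the forward and backward *residuals*
$$f_{ij}=\Phi^{-1}\{F(x_j\mid x_i,\dots,x_{j-1})\},\qquad b_{ij}=\Phi^{-1}\{F(x_i\mid x_{i+1},\dots,x_j)\},$$
so that $f_{ii}=b_{ii}=x_i$. We call $f_{1j}$ and $b_{jd}$ the *outer* residuals.

The edge $(i,j)$, $i<j$, carries the copula $C$ of $(X_i,X_j)$ given the variables between them. Its *arguments* $u=b_{i,j-1}$ and $v=f_{i+1,j}$ have copula $C$ and are jointly independent of those variables. For exchangeable $C$, its *outputs* are
$$b_{ij}=h(u,v),\qquad f_{ij}=h(v,u),\qquad h(u,v)=\Phi^{-1}\{\partial_2C(\Phi(u),\Phi(v))\}.\tag{1}$$
For the Gaussian copula, $h(u,v)=(u-\rho v)/\sqrt{1-\rho^2}$.

## 2. Two benchmarks

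Fix a family $\{C_\theta:0\le\theta\le1\}$ of exchangeable copulae with positive continuous densities, where $C_0$ is the independence copula. Let $\mathcal P_d$ be the set of $d$-dimensional D-vines whose pair-copulae are Gaussian or from this family, with all parameters integer multiples of $2^{-d}$. Then $|\mathcal P_d|\le2^{d^3}$.

In the *sign problem*, the top edge $(1,d)$ is Gaussian with correlation $\pm1/2$, the family of every edge is given, and one must find the sign.

### 2.1. Maximum likelihood

**Proposition 1.** *With probability at least $1-2^{d^3}e^{-n\varepsilon^2/144}$, every member of $\mathcal P_d$ whose log-likelihood is at least that of the true one minus $n\varepsilon^2/72$ has all its pair-copulae uniformly within $\varepsilon$ of the true ones.*

**Proof.** Let two vines be at total variation (TV) distance $t$, and fix an edge. The two conditional laws of its end variables have average TV distance at most $2t$, so they are within $2t$ at some conditioning value. Their joint and marginal c.d.f.s then differ by at most $2t$. Copulae are 1-Lipschitz in each argument, so the pair-copulae differ by at most $6t$.

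A member violating the conclusion thus has $t>\varepsilon/6$. Its Hellinger affinity with the truth is at most $\sqrt{1-t^2}\le e^{-\varepsilon^2/72}$. Apply Markov's inequality to the square root of the likelihood ratio, and sum over $\mathcal P_d$. ∎

The two possible top copulae equal $1/4\pm1/12$ at $(1/2,1/2)$. Hence ML solves the sign problem from $O(d^3)$ observations.

### 2.2. Gaussian vines

Under a Gaussian law, a sample partial correlation given $k$ variables is distributed as an ordinary sample correlation from $n-k$ observations (Fisher [5]). All parameters of a Gaussian vine can therefore be estimated to within $\varepsilon$, in polynomial time, from $d+O(\varepsilon^{-2}\log d)$ observations. This holds however close the correlations are to $\pm1$.

## 3. Polynomial-time estimators

### 3.1. Conditions

Let $h_\theta$ be the function (1) for $C_\theta$. Given $R$, let $I(t)$ be the set of complex numbers at distance less than $t$ from $[-R,R]$.

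**Condition 1.** There are a constant $K\ge1$ and a function $H$ with the following properties.

(i) For every $R\ge2$, with $M=e^{KR^2}$ and $0\le\theta\le1/M$, the functions $h_\theta$ and $H$ extend holomorphically to $I(3/M)^2$, where
$$|H|\le M,\qquad |h_\theta(u,v)-u-\theta H(u,v)|\le M\theta^2 .$$

(ii) The function $G=\partial_u\partial_vH$ is computable to $k$ digits in time polynomial in $k+|u|+|v|$. For independent standard normal $Z_1,Z_2$ and all $t>0$, we have $P(|G(Z_1,Z_2)|\le t)\le Kt^{1/K}$.

The condition says that the family leaves independence smoothly and nonlinearly. It fails for the Gaussian family, where $H=-v$ and $G\equiv0$.

In the problem $\mathrm{LWE}(m,q)$, a secret $s$ is uniform on $\{-1,1\}^m$. One sees independent pairs $(\bar a,\bar z)$, where $\bar a$ is uniform on $\mathbb Z_q^m$ and $\bar z=\langle s,\bar a\rangle+e\bmod q$. The integer error satisfies $P(e=k)\propto\exp(-\pi k^2/m^2)$. The task is to distinguish such pairs from uniform ones. The *advantage* of a test is the difference between its two acceptance probabilities.

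**Condition 2.** For every large integer $C$, with $q$ the least prime above $m^C$, every randomised polynomial-time test for $\mathrm{LWE}(m,q)$ has advantage $m^{-\omega(1)}$.

This is the usual LWE assumption with polynomial modulus and binary secret. Brakerski *et al.* [3] and Micciancio [12] derive hardness for binary secrets from hardness for uniform secrets.

### 3.2. Main result

An algorithm may be randomised, and may read as many digits of the data as its running time allows.

**Theorem 1.** *Under Condition 1, there is a constant $k$ with the following property. Let $m$ be a large power of two, $d\ge m^k$, $n\le2^m$ and $q\ge n^2m^{11}$. Suppose that an algorithm solves every instance of the sign problem in $\mathcal P_d$ with probability at least $2/3$, using $n$ observations and time $t$. Then $\mathrm{LWE}(m,q)$ has a test with advantage at least $m^{-5}$ and running time polynomial in $t$, $n$, $d$ and $\log q$.*

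*In particular, under Conditions 1 and 2, no polynomial-time estimator solves the sign problem.*

The proof is given in Appendices A.1–A.3. It shows that the estimator may even be told all parameters below the top edge, except the signs of certain correlations of modulus less than $2^{-m}$. Good start values are therefore of no help.

If LWE remains hard for time and modulus $2^{m^\gamma}$, for some $\gamma>0$, the required time is at least $2^{d^{\gamma'}}$ for some $\gamma'>0$. The lower bound also covers rank-based estimators, since ranks can be computed from the data.

**Corollary 1.** *Under Conditions 1 and 2, no polynomial-time algorithm can do either of the following with probability at least $3/4$, for data from every member of $\mathcal P_d$:*

*(a) return a member with the given families whose average log-likelihood, on $n=d^4$ observations, is within $10^{-5}$ of the maximum;*

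*(b) return a member with the given families within TV distance $1/80$ of the truth.*

**Proof.** By Proposition 1 and its proof, with $\varepsilon=1/13$, either output would solve the sign problem for large $d$. ∎

The idea behind Theorem 1 is as follows. The secret is stored in the signs of very small correlations. We place a vine next to its mirror image, and join corresponding variables by strongly dependent Gaussian pair-copulae. This reproduces all residuals to any desired precision. Nevertheless, the joint law stays close to a Gaussian law that does not involve the secret, by a bound that *does not depend on the precision*.

With such copies, second differences of $H$ multiply two hidden quantities, at the cost of a constant factor in dimension. After $\log_2m$ rounds we obtain the cosine of an LWE linear form. A sum of such cosines then masks one argument of the top pair-copula.

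### 3.3. Weak dependence

The vines in Theorem 1 contain correlations very close to one. Under Condition 2, they may be restricted to $|\rho|\le1-2^{-d^\varepsilon}$ for any fixed $\varepsilon>0$, by taking $d$ to be a large power of $m$. One may ask whether smoothness and a fixed bound on the dependence would suffice for tractability. They do not.

Consider the copula density
$$c_m^*(u,v)=1+2^{-m^2}(1-2u)\sin\{2\pi m2^m\Phi^{-1}(v)\}.$$
As a function of the normal scores, $c_m^*-1$ tends uniformly to zero, together with each of its derivatives.

**Theorem 2.** *Fix a rational $\rho_0\in(0,1/2]$. Consider the $d$-dimensional D-vines in which one given edge has density $c_m^*$, with $m=\lfloor d^{1/3}\rfloor$, all other edges are Gaussian with $|\rho|\le\rho_0$, and the top correlation is $\pm\rho_0$. Under Condition 2, no polynomial-time estimator finds the sign with probability at least $2/3$ for all these vines.*

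The proof is given in Appendix A.4. For dyadic $\rho_0$, the vines used there have parameters on the grid of Section 2, so ML again needs only $O(d^3)$ observations.

## 4. Examples

Call a quantity *moderate* if it is bounded by $e^{O(R^2)}$. The reciprocals of $\Phi$, $1-\Phi$ and $\varphi$ are moderate within distance $e^{-O(R^2)}$ of $[-R,R]$.

For the Frank, Clayton and Gumbel families, the closed form of $\partial_2C_\theta$ is jointly holomorphic and moderate within distance $e^{-O(R^2)}$ of $\Phi([-R,R])^2\times\{0\}$, any singularity at $\theta=0$ being removable. Cauchy's estimates then give Condition 1(i), with
$$H(u,v)=\partial_2\Gamma(\Phi(u),\Phi(v))/\varphi(u),\qquad \Gamma=\partial_\theta C_\theta|_{\theta=0}.$$

Computability of $G$ is clear from the formulae below. For the rest of (ii), it suffices that $\{|G|\le t\}\cap[-R,R]^2$ has area at most $e^{O(R^2)}t^c$ for some $c>0$. One then takes $R^2$ to be a small multiple of $\log(1/t)$. We write $\mu=\Phi/\varphi$.

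**Example 4.1 (Student's *t*).** Let $C_\theta$ be the *t*-copula with correlation zero and $\nu=1/\theta$ degrees of freedom. With $\psi_\theta=\Phi^{-1}\circ t_\nu$,
$$h_\theta(u,v)=\psi_{\theta/(1+\theta)}\Bigl(\psi_\theta^{-1}(u)\sqrt{(1+\theta)/\{1+\theta\psi_\theta^{-1}(v)^2\}}\Bigr).$$
The *t* density is $(2\pi)^{-1/2}\{1-\theta/4+O(\theta^2)\}(1+\theta x^2)^{-(1+\theta)/(2\theta)}$. Integrating gives $\psi_\theta(x)=x-\theta(x^3+x)/4+O(\theta^2)$, holomorphically and with a moderate constant. This proves (i) with $H=u(1-v^2)/2$. Since $G=-v$, (ii) holds as well.

Gaussian pair-copulae are the case $\nu=\infty$. Theorem 1 therefore applies to D-vines of *t*-copulae with separate correlations and degrees of freedom, as in Example 4.3 of Hobæk Haff [8], when that limit is included. Proposition 1 holds for this model too, with $\rho$ and $1/\nu$ on the grid.

**Example 4.2 (Frank and Clayton).** For the Frank family, $\Gamma(p,p')=pp'(1-p)(1-p')/2$. Hence $G=-g'(u)\varphi(v)$ with $g=\Phi(1-\Phi)/\varphi$. The expansion of Mills' ratio gives $|g'(u)|\sim u^{-2}$ as $|u|\to\infty$.

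For the Clayton family, $\Gamma(p,p')=pp'\log p\log p'$. Hence $G=g'(u)/\mu(v)$ with $g=\mu\log\Phi$. Here $g'(u)\sim u^{-2}$ at $+\infty$, and $g'(u)\to1/2$ at $-\infty$.

In both cases $g'$ is analytic with finitely many real zeros, each of finite order. The area bound follows.

**Example 4.3 (Gumbel).** Take the Gumbel copula with parameter $1+\theta$. Put $x=-\log\Phi(u)$, $y=-\log\Phi(v)$ and $\chi(t)=t^{-1}+t^{-2}$. Then
$$\Gamma=e^{-x-y}\{(x+y)\log(x+y)-x\log x-y\log y\},$$
and differentiation yields
$$G=-\frac{\mu'(u)\chi(x+y)}{\mu(v)}\left\{\int_0^x\frac{\chi(y+t)}{\chi(y+x)}\,dt-\frac1{\mu'(u)}\right\}.$$
The first factor has a moderate reciprocal. Since $(\log\chi)''(t)\ge t^{-2}$, the derivative of the bracket with respect to $y$ is at most $-x^2/\{2(x+y)^2\}$. The area bound thus holds with $c=1$. Gumbel and Gaussian pair-copulae are the combination used in the data example of [8].

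## 5. Concluding remarks

For non-Gaussian D-vines, the conflict between computational cost and statistical accuracy belongs to the model itself. If LWE is hard, no refinement of stepwise estimation, choice of optimiser or sampling scheme can remove it. A general guarantee for a fast estimator must restrict the vine, and by Theorem 2, smoothness and weak dependence of the individual pair-copulae are not a sufficient restriction.

Our results concern the worst case, and say nothing about typical parameter values. Theorem 1 uses classical families with some very strong correlations, whereas Theorem 2 uses weak dependence and one specially designed copula. We do not know whether the barrier persists for classical families with uniformly weak dependence. The mirror construction is specific to D-vines, and the question is also open for C-vines.

## Appendix

In A.1–A.3, $m=2^L$ is large, $R=m^8$ and $M=e^{KR^2}$. The auxiliary vines have $N\le27m^{14}$ variables, so every fixed power of $m$, $N$ or $R$ is less than $M$.

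### A.1. Operations on vines

Each edge is designated as one of three types:

- An *empty* edge carries the independence copula.
- A *strong* edge is Gaussian with $\rho=\sqrt{1-\eta^2}$. We call $\eta$ its *gap*.
- A *weak* edge is Gaussian or from the family $C_\theta$, with parameter $\theta$ of modulus at most $1/M$.

For a weak edge, Condition 1 (or the Gaussian formula) and Cauchy's estimates give, on $I(2/M)^2$,
$$|h-u|\le2M|\theta|,\qquad |\partial_uh-1|,\ |\partial_vh|\le2M^2|\theta|.\tag{2}$$

The *skeleton* of a vine is the Gaussian vine obtained by emptying all weak edges. Let $\Sigma$ be its correlation matrix, and put $\|x\|=(x^*\Sigma^{-1}x)^{1/2}$ on $\mathbb C^N$. Skeleton residuals are real linear forms of norm one. The outer forward ones are orthonormal coordinates, and so are the outer backward ones. The norm of a subvector, computed from its own correlation matrix, is at most $\|x\|$.

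Let $D=\{x\in\mathbb R^N:\|x\|\le R\}$, and let $D(\delta)$ be its open complex $\delta$-neighbourhood. For $2\alpha\le\delta\le1/M$, a vine is *$(\delta,\alpha)$-tame* if:

- all weak parameters have modulus at most $\alpha$;
- on $D(\delta)$, every residual computed by (1) is within $\alpha$ of the corresponding skeleton residual.

All arguments then lie in $I(2/M)$, and the residuals are holomorphic. By Cauchy's estimate, their deviations from the skeleton are $2\alpha/\delta$-Lipschitz on $D(\delta/2)$. The residuals themselves are 2-Lipschitz there. Each tameness conclusion below presupposes that the new pair again satisfies $2\alpha\le\delta$, which holds in all our applications.

To control perturbations, define a nonnegative matrix $\mathbf B$ indexed by the $N(N+1)$ residuals. Its nonzero entries link each output of an edge to the arguments of that edge:

| Edge | Argument for the same variable | Other argument |
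|---|---|---|
| empty | $1$ | $0$ |
| weak | $1+2M^2\lvert\theta\rvert$ | $2M^2\lvert\theta\rvert$ |
| strong | $1/\eta$ | $1/\eta$ |

This matrix is nilpotent. The *sensitivity* $\Lambda$ is the largest entry of $(\mathbf I-\mathbf B)^{-1}$. Equivalently, it is the largest total weight of the paths from one residual to another.

**Merging.** Given several vines, interleave their variables in any way that respects each ordering. Leave all edges between different vines empty. By (1), the components are independent, and every residual of the merged vine equals a residual of one component. Empty edges only pass values on, so common bounds on tameness and sensitivity are preserved.

**Lemma 1 (Filling).** *In a $(\delta,\alpha)$-tame vine, replace some empty edges by weak ones with parameters of modulus at most $\kappa$. Suppose that $\gamma:=8N^2M^2\Lambda\kappa\le\alpha$. Then no residual changes by more than $\gamma$ on $D(\delta)$. The new vine is $(\delta,2\alpha)$-tame, with sensitivity at most $2\Lambda$.*

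**Proof.** Let $\mathbf e$ be the vector of absolute changes. As long as the arguments remain in $I(2/M)$, (2) gives $\mathbf e\le\mathbf B\mathbf e+2M\kappa\mathbf 1$. Hence every entry of $\mathbf e$ is at most $2M\kappa\Lambda N(N+1)\le\gamma$. Since $\delta+2\alpha\le2/M$, induction on the level shows that the arguments do remain there.

The entries of $\mathbf B$ increase by a total of at most $4N^2M^2\kappa\le1/(2\Lambda)$. The sensitivity bound follows from the Neumann series. ∎

The *mirror image* of a vine has the same variables and pair-copulae, in reverse order. It has the same residuals, with forward and backward interchanged.

A *$J$-fold chain* with gap $\eta$ consists of $J$ consecutive blocks, alternately the vine and its mirror image. Each variable is joined to its counterpart in the next block by a strong edge with gap $\eta$. All other edges between blocks are empty. We write $x^{(p)}$ for block $p$, listed in the original order.

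**Lemma 2 (Copying).** *A chain of a $(\delta,\alpha)$-tame vine is $(\delta/2,\,9R\alpha/\delta)$-tame, whatever the value of $\eta$. Its sensitivity is at most $\Lambda/\eta$. On $D(\delta/2)$,*
$$\|x^{(p+1)}-x^{(p)}\|\le4R\eta.\tag{3}$$
*If the blocks are instead different $(\delta,\alpha)$-tame vines with a common skeleton, alternately mirrored, the same holds with $2\alpha/\eta$ in place of $9R\alpha/\delta$.*

**Proof.** Consider the strong edge between the copies of variable $j$ in blocks $p$ and $p+1$. Its arguments are $\beta_j(x^{(p)})$ and $\beta_j(x^{(p+1)})$ for the *same* function $\beta_j$, namely $b_{jN}$ for odd $p$ and $f_{1j}$ for even $p$. Its outputs are
$$\{\beta_j(x^{(p+1)})-\rho\beta_j(x^{(p)})\}/\eta\tag{4}$$
and the same expression with the blocks interchanged. These outputs subsequently meet only empty edges, which gives the sensitivity bound. Every other residual equals a residual of a single block.

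In the skeleton, the quantities (4) are outer forward residuals of the chain, and the $\beta_j$ are orthonormal coordinates of a block. Therefore $\|x^{(p+1)}-\rho x^{(p)}\|\le\eta\|x\|$. Together with $1-\rho\le\eta^2$ and $\|x\|\le R+1$, this proves (3).

Let $e_j$ be the deviation of $\beta_j$ from its skeleton version. The deviation of (4) has modulus
$$\frac{|e_j(x^{(p+1)})-\rho e_j(x^{(p)})|}{\eta}\le\frac{(2\alpha/\delta)\,4R\eta+\alpha\eta^2}{\eta}\le\frac{9R\alpha}{\delta}.$$
The other output is treated in the same way. For different blocks, bound the numerator by $2\alpha$ instead. ∎

**Lemma 3.** *A $(\delta,\alpha)$-tame vine with $\alpha\le M^{-4}$ is within TV distance $2^{-3m}$ of its skeleton.*

**Proof.** The density is $\prod_j\varphi(f_{1j})\,\partial f_{1j}/\partial x_j$. Each derivative is a product over the edges $(i,j)$. Strong and empty edges contribute the same constants as in the skeleton, and weak edges are controlled by (2). On $D$, the log density ratio thus has modulus at most $N\alpha(R+1)+2N^2M^2\alpha\le1/M$. The skeleton gives the complement of $D$ probability at most $2^{N/2}e^{-R^2/4}$. ∎

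### A.2. Multiplication

A *readout* is a complex linear combination of outer residuals. A vine, together with a linear combination of its residuals, has *height* at most $T$ if:

- its sensitivity and the moduli of the coefficients are at most $T$;
- its parameters are dyadic rationals with denominators at most $T$.

In this section $T\ge\max(M,1/\alpha)$, and $c$ denotes absolute constants. We write $a\lesssim b$ if $|a|\le T^cb$ on $D$. Small parameters are chosen in order of appearance. Each is of order $T^{-c}$, with $c$ large compared with the earlier constants. Weak scale parameters are powers of two, and strong correlations have the form $1-2^{-j}$. Coefficients may be rounded to dyadic rationals with denominator at most $T^c$, at an error smaller than any prescribed power of $1/T$.

**Lemma 4.** *Consider a linear combination of $\ell$ residuals of a $(\delta,\alpha)$-tame vine, of height at most $T$. By adding $\ell$ variables, one obtains a $(\delta,2\alpha)$-tame vine with a readout, of height at most $T^c$, that is within $1/T$ of this combination on $D$.*

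**Proof.** For a term $b_{ij}$, merge in a new variable $Y$ directly after $x_j$. The edge from $x_i$ to $Y$ has arguments $b_{ij}$ and $Y$. For a term $f_{ij}$, put $Y$ directly before $x_i$ and use its edge to $x_j$. Fill all these edges with Gaussian correlation $\epsilon$.

By Lemma 1, the targeted residual $u$ becomes $u'$, with $u'-u\lesssim\epsilon$. The variable $Y$ has no other nonempty edge, so its two outer residuals are $Y$ and $(Y-\epsilon u')/\sqrt{1-\epsilon^2}$. Thus $u'$ is a readout. ∎

**Lemma 5 (Product).** *Let $\delta\ge4/(m^2M)$ and $\alpha\le M^{-5}$. Let $\mathcal V_1,\mathcal V_2$ be $(\delta,\alpha)$-tame vines, each on $N\ge2$ variables, with readouts $r_1,r_2$ and heights at most $T$. Then there is a $(\delta/4,M^3\alpha)$-tame vine on at most $2^{10}N$ variables, with a readout $r$ and height at most $T^c$, such that on $D$*
$$|r-G(V_1,V_2)\,r_1(x^1)\,r_2(x^2)|\le1/T.$$
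*Here $V_1,V_2$ are variables and $x^1,x^2$ are subvectors of the new vine. Under its skeleton these four are independent, and $x^1,x^2$ follow the skeletons of $\mathcal V_1,\mathcal V_2$. The construction uses only $N$, $T$ and the readout coefficients. The edges of $\mathcal V_1,\mathcal V_2$ are merely copied.*

**Proof.** *Step 1: turning a readout into small increments.* Write $r_1=\sum_j(\lambda_jf_{1j}+\lambda'_jb_{jN})$, with rounded coefficients. Take a four-fold chain of $\mathcal V_1$ and a four-fold chain of a single variable, both with gap $\eta_1$. Merge them in the order
$$V^{(1)},x^{(1)},V^{(2)},x^{(2)},V^{(3)},x^{(3)},V^{(4)},x^{(4)}.$$
The edge from $V^{(p)}$ to variable $j$ of block $p$ has second argument $f_{1j}(x^{(p)})$ for odd $p$, and $b_{jN}(x^{(p)})$ for even $p$. For $p=1,2,3,4$, fill it with Gaussian correlation $\epsilon_1$ times $\operatorname{Re}\lambda_j$, $\operatorname{Re}\lambda'_j$, $\operatorname{Im}\lambda_j$, $\operatorname{Im}\lambda'_j$, respectively.

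Put $V_1=V^{(1)}$, $x^1=x^{(1)}$ and $u_{p0}=V^{(p)}$. Let $u_{p1}$ be the backward residual of $V^{(p)}$ given block $p$, and let $\Delta_p=(u_{p0}-u_{p1})/\epsilon_1$. With $w=(1,1,\mathrm i,\mathrm i)$, the Gaussian form of (1) and the bound (3) give
$$u_{p0}-V_1\lesssim\eta_1,\qquad \Delta_p\lesssim1,\qquad \sum_pw_p\Delta_p-r_1(x^1)\lesssim\eta_1+\epsilon_1.$$
The implied constants do not depend on the choice of $\eta_1$ or $\epsilon_1$. Call this vine $\mathcal V_1'$. Build $\mathcal V_2'$ in the same way, with residuals $v_{p'0},v_{p'1}$ and increments $\Delta'_{p'}$.

*Step 2: second differences.* By the mean value theorem,
$$\sum_{a,a'\in\{0,1\}}(-1)^{a+a'}H(u_{pa},v_{p'a'})=\epsilon_1^2\,\Delta_p\Delta'_{p'}\,G(\xi),$$
where $\xi-(V_1,V_2)\lesssim\eta_1+\epsilon_1$. By Cauchy's estimates, the derivatives of $H$ up to order three are $\lesssim1$. Consequently,
$$\epsilon_1^{-2}\sum_{p,p',a,a'}w_pw_{p'}(-1)^{a+a'}H(u_{pa},v_{p'a'})-G(V_1,V_2)\,r_1(x^1)\,r_2(x^2)\lesssim\eta_1+\epsilon_1.\tag{5}$$
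The sum has 64 terms.

*Step 3: one edge for each term.* Take 64-fold chains, with gap $\eta_2$, of $\mathcal V_1'$ and of the mirror image of $\mathcal V_2'$. From now on, $V_1,V_2,x^1,x^2$ refer to the first blocks. Evaluate the $t$th term $H(u,v)$ of (5) in the $t$th block of each chain. By (3), this changes the sum by $\lesssim\eta_2$.

The two $t$th blocks have opposite orientations. Hence one of $u,v$ is a backward residual $b_{ij}$ of one block, say $x$. The other is a forward residual $f_{i'j'}$ of the other block, say $y$. Merge the chains block by block, ordering this pair as
$$x_{<i},\ y_{<i'},\ x_i,\dots,x_j,\ y_{i'},\dots,y_{j'},\ x_{>j},\ y_{>j'}.$$
The edge from $x_i$ to $y_{j'}$ is empty, and its arguments are $u$ and $v$, in some order.

Fill these 64 edges with $C_\kappa$. By Lemma 1, their arguments change by $\lesssim\kappa$. In terms of the new arguments, both $u$ and $h_\kappa(u,v)$ are residuals, and
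$$\bigl|\{h_\kappa(u,v)-u\}/\kappa-H(u,v)\bigr|\le M\kappa.$$
Thus the first term of (5) is a linear combination of 128 residuals, up to an error $\lesssim\eta_2$ and an error $\lesssim\kappa$. Lemma 4 turns it into a readout.

*Step 4: bookkeeping.* Choosing $\eta_1,\epsilon_1,\eta_2,\kappa$ in this order makes the total error at most $1/T$ and meets the hypothesis of Lemma 1 each time. The height is at most $T^c$. The number of variables is $512(N+1)+128\le2^{10}N$.

Two copying steps divide $\delta$ by four. Together with three filling steps, they multiply $\alpha$ by at most $8(9Rm^2M)^2\le M^3$. Finally, the components that were merged are independent under the skeleton, and each block of a chain has the law of the vine that was copied. ∎

### A.3. Proof of Theorem 1

*Step 1: a hidden product.* Let $\epsilon_0$ be a power of two within a factor two of $M^{-4m^2}$. For $s_l\in\{-1,1\}$, take three variables $(y_l,y_l',Y)$ whose only nonempty edge is $(y_l',Y)$, with Gaussian correlation $s_l\epsilon_0$. This vine is $(1/M,2M\epsilon_0)$-tame. It has the readout
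$$f_{11}+\mathrm i\,\epsilon_0^{-1}\bigl(b_{33}-\sqrt{1-\epsilon_0^2}\,f_{13}\bigr)=y_l+\mathrm is_ly_l',$$
of height $1/\epsilon_0$, whose coefficients do not depend on $s_l$.

For $s\in\{-1,1\}^m$, combine these $m$ vines by Lemma 5 along a binary tree of depth $L$. The result $\mathcal V_s$ has at most $3m^{10}$ variables. It is tame with $\delta=1/(m^2M)$ and $\alpha=2M^{3L+1}\epsilon_0\le M^{-3m^2}$. Its readout approximates
$$\Pi_s=\prod_{l=1}^{m-1}G(V_l,V_l')\prod_{l=1}^m(y_l+\mathrm is_ly_l').$$
The variables appearing here are independent standard normal under the skeleton.

On $D$ we have $|G|\le M^3$, and all partial products are at most $M^{4m}$ in modulus. The error $E_l$ after $l$ rounds thus satisfies $E_{l+1}\le\epsilon_0+M^{5m}E_l$, so $E_L\le M^{-3m^2}$. Moreover, $\Pi_s$ is $M^{5m}$-Lipschitz on $D$.

Write $y_l+\mathrm iy_l'=|y_l+\mathrm iy_l'|e^{2\pi\mathrm ia_l}$. Then
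$$\operatorname{Re}\Pi_s=A\cos2\pi\langle s,a\rangle,\qquad A=\prod_lG(V_l,V_l')\prod_l|y_l+\mathrm iy_l'|.$$
Under the skeleton, $a$ is uniform on $(\mathbb R/\mathbb Z)^m$ and independent of $A$. Except with probability $e^{-\Omega(m^2)}$, every factor of $A$ has modulus at least $2^{-m^2}$, by Condition 1(ii), and every variable involved lies in $[-m,m]$. On that square, Condition 1(i) with radius $m$ gives $|G|\le e^{3Km^2}$. Hence
$$P\bigl(2^{-m^4}\le|A|\le2^{m^4}\bigr)\ge1-2^{-3m}.\tag{6}$$

*Step 2: many secrets with one amplitude.* Since $A$ ranges over many scales, we use one secret for each scale. Let $J=3m^4$ and $S=(s^1,\dots,s^J)$. The vines $\mathcal V_{s^1},\dots,\mathcal V_{s^J}$ have a common skeleton. Chain them with a gap of order $M^{-2m^2}$, using the last part of Lemma 2. Apply Lemma 4 to the sum of the real parts of their readouts, with weights $2^{1-j}$.

We obtain a tame vine on a vector $x$ of $N\le27m^{14}$ variables, with $\alpha\le M^{-4}$ and a real readout $r$. By (3) and the Lipschitz bound on $\Pi_s$,
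$$|r-Q_S|\le1/M\ \text{ on }D,\qquad Q_S=A\sum_{j=1}^J2^{1-j}\cos2\pi\langle s^j,a\rangle,\tag{7}$$
where $A$ and $a$ are computed from the first block. The height $T$ satisfies $\log T\le c^{L}\log(1/\epsilon_0)=m^{O(1)}$. Only the signs of the correlations $\pm\epsilon_0$ depend on $S$. Everything else is computable from $m$ in polynomial time.

*Step 3: the top edge.* Write $r=\sum_j(\lambda_jf_{1j}+\lambda_j'b_{jN})$, with rounded coefficients. Form a D-vine in the order $V,x,V',Z$, inserting independent variables before $Z$ to reach dimension $d$. Its new nonempty edges are Gaussian:

- $(V,x_j)$ has correlation $\epsilon\lambda_j$, and $(x_j,V')$ has correlation $-\epsilon\lambda_j'$, where $\epsilon$ is a power of two of order $T^{-c}$.
- $(V,V')$ has a correlation $\rho$ of the form $1-2^{-j}$ and gap $\epsilon\sigma$, where $2^{-2m^4}\le\sigma\le2^{1-2m^4}$.
- The top edge $(V,Z)$ has correlation $\pm1/2$.

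All parameters have $m^{O(1)}$ binary digits. For a suitable constant $k$, the vine therefore belongs to $\mathcal P_d$ whenever $d\ge m^k$.

Let $\tilde V,\tilde V'$ be the residuals of $V,V'$ given $x$, and let $U=(\tilde V-\rho\tilde V')/(\epsilon\sigma)$. Then $x$, $\tilde V'$ and $(U,Z)$ are independent, and $(U,Z)$ is standard bivariate normal with correlation $\pm1/2$.

Put $\tau=\prod_j(1-\epsilon^2\lambda_j^2)^{1/2}$, and define $\tau'$ likewise. The pair $(V,V')$ is a known invertible linear function of
$$W=V'/\tau',\qquad Y=(V/\tau-\rho V'/\tau')/\epsilon.$$
By (1), both $W-\tilde V'$ and $Y-\sigma U-r(x)$ are functions of $x$ alone, and both are $\lesssim\epsilon$.

Now condition on $x$ and $Z$, and use (7), Lemma 3 and the fact that $1/(M\sigma)\le2^{-4m}$. One observation is then within TV distance $O(2^{-3m})$ of the following model. The vector $x$ follows the skeleton, $W$ is standard normal, the three objects $x$, $W$ and $(U,Z)$ are independent, and
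$$Y=Q_S(x)+\sigma U.\tag{8}$$

*Step 4: the reduction.* We use a hybrid argument, with the following elementary bound. If $\psi$ is uniform on $[0,1]$, then
$$\mathrm{TV}(\cos2\pi\psi,\ \cos2\pi\psi+t)\le\sqrt{2|t|}.\tag{9}$$
Indeed, the density is symmetric and increasing on $(0,1)$, so the distance is at most $2P(\cos2\pi\psi>1-|t|)$.

Draw $S$ and the top sign uniformly at random. For $0\le j\le J$, modify (8) by replacing the phases $\langle s^l,a\rangle$ with $l>j$ by independent uniform variables, drawn afresh for each observation. Let $p_j$ be the probability that the algorithm returns the correct sign from $n$ such observations.

Since $n\le2^m$, Step 3 gives $p_J\ge2/3-o(1)$. For $j=0$, (6) and (9), applied to the first cosine, show that deleting $\sigma U$ changes the law of the sample by $o(1)$. Without that term, the sample is independent of the sign. Hence $p_0\le1/2+o(1)$.

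Given $n$ pairs $(\bar a,\bar z)$, add independent uniform $[0,1)$ variables to all coordinates and divide by $q$. This gives pairs $(a,z)$ on the torus. Uniform pairs remain uniform. For LWE pairs, $a$ is uniform, and except with probability $O(e^{-m^2})$ per pair,
$$z=\langle s,a\rangle+e'\bmod1,\qquad |e'|\le\zeta:=3m^2/q.\tag{10}$$

The test draws $j$ uniformly from $\{1,\dots,J\}$, together with a sign and $s^1,\dots,s^{j-1}$. For each pair $(a,z)$, it generates $x$ from the skeleton, conditionally on the angles $a$. It then forms (8), using the true phases for $l<j$, the phase $z$ for $l=j$, and fresh uniform phases for $l>j$. It runs the algorithm and accepts if the correct sign is returned.

For uniform pairs, the acceptance probability given $j$ is $p_{j-1}$. For LWE pairs, the data follow the model defining $p_j$, except that $Y$ is shifted by at most $4\pi\zeta|A|2^{-j}$. There are two cases:

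- If $j<J$, apply (9) to cosine number $j+1$. The shift costs at most $\sqrt{8\pi\zeta}$ in TV distance.
- If $j=J$, the shift is at most $4\pi\zeta\sigma$ on the event in (6). The noise $\sigma U$, given $Z$, absorbs it at cost $O(\zeta)$.

Since $q\ge n^2m^{11}$, the total cost over $n$ observations is $O(m^{-9/2})$. The advantage is therefore at least
$$\frac{p_J-p_0}{J}-O(m^{-9/2})\ge m^{-5}.$$

All quantities in the simulation can be computed to any number of digits in polynomial time. Each simulated coordinate has a density bounded by $2^{m^{O(1)}}$. Polynomially many extra digits therefore make all digits read by the algorithm correct, except with probability $2^{-m}$, which does not affect the bound. For the last assertion of the theorem, take $d=m^k$ and a sufficiently large polynomial $q$. ∎

### A.4. Proof of Theorem 2

Let $d=m^3$, and suppose that an estimator succeeds with polynomially many observations $n\ge m$. Put $\epsilon=2^{-m}$, $\kappa=2^{-m^2}$, $\omega=2\pi m/\epsilon$ and $\tau=\sqrt{1-\rho_0^2}$. Let $\ell=O(m^2)$ be the least integer with $\sigma:=\tau^\ell\le\kappa/n^3$.

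Order the variables as $Y,x_1,\dots,x_m,V,Z_1,\dots,Z_\ell,Z$, with independent variables inserted before $Z$ to reach dimension $d$. The nonempty edges are:

- $(x_i,V)$, with correlation $\epsilon s_i$;
- $(Y,V)$, with density $c_m^*$;
- $(Y,Z_j)$, with correlation $\rho_0$;
- $(Y,Z)$, with correlation $\pm\rho_0$.

Let $\tilde V$ be the residual of $V$ given $x$, and put $B=\rho_0\sum_j\tau^{j-1}Z_j$. The first argument $U$ of the top edge satisfies
$$\Phi(B+\sigma U)=\Phi(Y)+\kappa\Phi(Y)\{1-\Phi(Y)\}\sin\omega\tilde V.$$
The pair $(U,Z)$ is normal with correlation $\pm\rho_0$, and independent of the variables between $Y$ and $Z$.

Except with probability $e^{-\Omega(m)}$, all of $x_i,V,B,U$ have modulus at most $\sqrt m$. Then $\tilde V=V-\epsilon\langle s,x\rangle+O(m^3\epsilon^2)$. With $g=\Phi(1-\Phi)/\varphi$, Taylor expansion gives
$$Y=B+\sigma U-\kappa g(B)\sin(\omega V-2\pi m\langle s,x\rangle)+O(\kappa2^{-m/2}),\tag{11}$$
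as well as $\partial Y/\partial U=\sigma\{1+O(2^{-m})\}$. Comparing conditional densities of $Y$, we may drop the remainder in (11) at a TV cost of $e^{-\Omega(m)}$. At the same cost, we may take $(x,V)$ to be standard normal.

Given a pair $(a,z)$ as in (10), with $q\ge n^5m^2$, draw $x$ standard normal conditionally on $mx=a\bmod1$. By Poisson summation, its unconditional law is within $e^{-\Omega(m^2)}$ of standard normal. Generate $Y$ from (11) without the remainder, with $z$ in place of $m\langle s,x\rangle$. Use a random top sign common to all observations.

For LWE pairs, the substitution shifts $Y$ by $O(\kappa\zeta)$, since $g$ is bounded. The noise $\sigma U$ absorbs this at cost $O(n^3\zeta)=O(n^{-2})$ per observation. The estimator is therefore correct with probability at least $2/3-o(1)$.

For uniform pairs, (9) and the bound $1/g(B)=O(1+|B|)$ show that deleting $\sigma U$ costs $O(n^{-3/2})$ per observation. The estimator is then correct with probability at most $1/2+o(1)$. The resulting test has advantage at least $1/6-o(1)$, contradicting Condition 2. ∎
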